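# Collapse of Improving Substitutions in Many-Label Potts Denoising, and Persistency via Weighted Relaxed Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study partial optimality (persistency) in MAP inference for pairwise graphical models. Most methods eliminate labels by a node-wise substitution that improves every point of a linear programming (LP) relaxation. We show that this principle can fail on the simplest noisy image. Consider Potts denoising of a constant image on a grid, with Gaussian noise in the unary costs, a large number $K$ of labels, and a smoothing weight between order $\sqrt{\ln K\ln\ln K}$ and order $\ln K$. On a large enough grid, with high probability, *every* such substitution keeps *all* labels at almost all pixels, even if the LP is tightened by windows of a fixed size.

We then propose a weighted criterion that fixes almost all pixels of the same instances. It is decidable in polynomial time and, for a given test labeling, contains the maximum persistency of Shekhovtsov, Swoboda and Savchynskyy. Combined with dynamic programming, it solves Potts denoising exactly in expected linear time. This holds for any fixed number of labels and signal-to-noise ratio, for sufficiently strong smoothing, and for all images that are constant on sufficiently large square tiles.

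## 1 Introduction

The subject of this paper is the *energy minimization*, or *MAP inference*, problem
$$\min_x E_f(x):=\sum_{u\in V}f_u(x_u)+\sum_{uw\in\mathcal E}f_{uw}(x_u,x_w), \tag{1}$$
where each $x_u$ ranges over a finite set of labels. The problem is NP-hard. Still, one can often prove that certain labels occur in no optimal labeling, and so reduce (1) to a small *remainder*.

Shekhovtsov, Swoboda and Savchynskyy [1] compute the largest reduction obtainable by substituting labels with those of a test labeling, when the substitution is verified by the standard LP relaxation. The outcome varies widely. Within one stereo benchmark, their method eliminates 99.94% of the labels of one instance and 0.02% of another. Maximality within a class does not tell us how large the reduction is. We ask whether a nearly tight LP guarantees a small remainder and, if it does not, what should replace substitutions.

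### 1.1 Related Work

**Improving substitutions** were identified by Shekhovtsov [2] as the mechanism common to simple dead-end elimination [4], roof duality [5], MQPBO [6] and Kovtun's auxiliary problems [7]. The LP-based methods [1, 2, 3] optimize over classes of substitutions. Their guarantees compare one method with another and do not bound the remainder.

**Conditional tests** include reduced-cost fixing, probing [8], split dead-end elimination [9] and the conditions of Wang and Zabih [10]. They need not produce a substitution, and our negative result does not cover them. Our criterion combines conditioning on a label with fractional substitution weights. Such weights appear in the linear program of [2], where they serve to find an ordinary substitution.

**Stable and random instances** have been used to explain why inference is often easy. Lang et al. prove that the LP is correct on stable blocks [11] and close to the ground truth on noisy stable instances [12]. Globerson et al. [13] obtain approximate recovery on grids. These results do not compute an exact minimizer of the noisy problem. Gamarnik, Goldberg and Weber [14] obtain near-optimal solutions of random binary models whose couplings are weak relative to the noise. In our model the couplings are strong and the unary terms may be arbitrarily uninformative.

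**Techniques** that we borrow are exponential weights in the manner of Agmon [15], calibrations for minimal partitions [16], routing of noise through a Poisson equation [17], and exhaustive solution of small leftover components [18]. The collapse follows the critical droplet picture of bootstrap percolation [19].

### 1.2 Contribution

We prove a separation in a Gaussian denoising model on the grid. For a constant image, many labels and an intermediate range of smoothing, all LP-verified substitutions are almost useless on large grids (Theorem 2.4). The result covers every test labeling and every sequence of applications of the methods [1–7]. It also covers relaxations tightened by windows of fixed size.

A new polynomial criterion fixes almost every pixel of these instances. It also leads to exact inference for images made of large tiles (Theorem 2.3). On arbitrary models it is at least as strong as [1] with the same test labeling (Theorem 3.2). On grids it bounds the remainder linearly in a duality gap with margin, using one dual point and no iterative pruning (Theorem 4.2).

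The results on denoising are asymptotic, and the constants in their proofs are far from practical sizes.

## 2 Work Overview

### 2.1 Notation

The *local polytope* $\Lambda$ consists of all families $\mu$ of distributions $\mu_u$ on labels and $\mu_{uw}$ on label pairs with consistent marginals. A labeling $x$ corresponds to the point $\delta(x)\in\Lambda$, and $E_f(x)=\langle f,\delta(x)\rangle$. A *reparametrization*
$$f^\varphi_u(k)=f_u(k)+\sum_{w}\varphi_{uw}(k),\qquad f^\varphi_{uw}(k,l)=f_{uw}(k,l)-\varphi_{uw}(k)-\varphi_{wu}(l)$$
does not change $\langle f,\mu\rangle$ on $\Lambda$. By LP duality [20], $\min_\Lambda\langle f,\mu\rangle=\max_\varphi\sum_{\omega\in V\cup\mathcal E}\min f^\varphi_\omega$.

Grids are two-dimensional and 4-connected. For $r\ge2$, let $\Lambda_r\subseteq\Lambda$ consist of the points that extend to mutually consistent distributions on all $r\times r$ windows. We write $[\cdot]$ for the indicator of a statement, $d$ for the graph distance, and $\mathcal B_R(v)$ for the ball of radius $R$.

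### 2.2 Improving Substitutions

A *substitution* is a map $p(x)_u=p_u(x_u)$ with $p_u\circ p_u=p_u$. It acts on relaxed labelings by pushing distributions forward. This action, written $[p]\mu$, preserves $\Lambda$ and $\Lambda_r$. Label $i$ *survives* at $u$ if $p_u(i)=i$.

**Definition 2.1** ([2]). A substitution is *improving* if $E_f(p(x))\le E_f(x)$ for all $x$. It is *$\Lambda$-improving* if $\langle f,[p]\mu\rangle\le\langle f,\mu\rangle$ for all $\mu\in\Lambda$, and *strictly* so if equality implies $[p]\mu=\mu$. The same terms apply to $\Lambda_r$.

A $\Lambda$-improving substitution is $\Lambda_r$-improving, and a $\Lambda_r$-improving one is improving. Following a substitution by a substitution of the reduced problem preserves each of these three properties.

The class $\mathcal P^{2,y}$ consists of the substitutions that replace some sets of labels $Y_u$ with the labels $y_u$ of a *test labeling* $y$. The *maximum persistency* of [1] is the largest strictly $\Lambda$-improving member of this class.

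### 2.3 Weighted Verification Problem

Fix a test labeling $y$. Let $g_u(k)$ be the change of energy when $y_u$ alone is replaced by $k$, and let
$$g_{uw}(k,l)=f_{uw}(k,l)-f_{uw}(k,y_w)-f_{uw}(y_u,l)+f_{uw}(y_u,y_w).$$
Then $\langle g,\mu\rangle=\langle f,\mu\rangle-E_f(y)$ on $\Lambda$. An entry of $g$ is zero whenever one of its labels belongs to $y$. For *weights* $\xi_u(k)\ge0$ define
$$g^\xi_u(k)=\xi_u(k)g_u(k),\qquad g^\xi_{uw}(k,l)=\min\{\xi_u(k)g_{uw}(k,l),\ \xi_w(l)g_{uw}(k,l)\}. \tag{2}$$

**Definition 2.2.** Label $i$ at node $v$ is *eliminated by weights* if, for some $\xi\ge0$,
$$\langle g^\xi,\mu\rangle>0\quad\text{for all }\mu\in\Lambda\text{ with }\mu_v(i)=1. \tag{3}$$
Node $v$ is *fixed* if all its labels other than $y_v$ are eliminated by weights.

Different labels may use different weights. Nothing is required of labelings that avoid the tested label.

### 2.4 Denoising Model and Main Results

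Take the $N\times N$ grid with $n=N^2$ pixels, the labels $\{0,\dots,K-1\}$ and a true image $z$. The costs are
$$f_u(k)=b\,[k\ne z_u]+\eta_u(k),\qquad f_{uw}(k,l)=\lambda\,[k\neq l], \tag{4}$$
where the $\eta_u(k)$ are independent standard Gaussians. The signal $b\in(0,1]$ may be arbitrarily small. The image is *$L$-tiled* if $L$ divides $N$ and $z$ is constant on each of the $(N/L)^2$ aligned square tiles. The labels of the tiles are arbitrary.

**Theorem 2.3 (Exact denoising).** For every $b\in(0,1]$ there is a constant $C_b$ with the following property. Let $K\ge3$,
$$\lambda\ge C_b\sqrt{\ln K\,\ln\ln K},\qquad L\ge C_b\,\lambda\ln\lambda,$$
and let $z$ be $L$-tiled. Given $f$, $b$ and $L$, Algorithm 1 returns an optimal labeling. The expected fraction of pixels that it does not fix by weights is at most $\lambda^{-5}+(C_b\lambda\ln\lambda/L)^2$. Its expected number of arithmetic operations is $O(n)$, with a constant depending only on $b$, $K$ and $\lambda$.

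**Theorem 2.4 (Collapse).** For every $b\in(0,1]$, $r\ge2$ and $\zeta>0$ there is $K_0$ with the following property. Fix $K\ge K_0$ and
$$C_b\sqrt{\ln K\,\ln\ln K}\le\lambda\le\frac{\ln K}{10\,b}, \tag{5}$$
and let $z\equiv0$. With probability tending to one as $n\to\infty$, every $\Lambda_r$-improving substitution keeps all $K$ labels at no fewer than $(1-\zeta)n$ pixels.

A constant image is $N$-tiled. So in the range (5), as $n\to\infty$ and then $K\to\infty$, the fraction of eliminated labels tends to zero for substitutions and to one for weights.

### 2.5 Work Outline

Sections 3 and 4 develop the weighted criterion without any randomness. Section 5 proves Theorem 2.3 and Section 6 proves Theorem 2.4. The Gaussian estimates and one finite construction are in the appendix.

## 3 Persistency by Weights

### 3.1 Correctness

**Proposition 3.1.** Every optimal labeling $x$ satisfies $E_{g^\xi}(x)\le0$ for all $\xi\ge0$. Hence a label eliminated by weights occurs in no optimal labeling.

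*Proof.* Write $\xi_u$ for $\xi_u(x_u)$. For $\tau\ge0$, obtain $x^\tau$ from $x$ by putting $y_u$ at every node with $\xi_u>\tau$. By optimality,
$$0\ge E_f(x)-E_f(x^\tau)=\sum_u[\xi_u>\tau]\,g_u(x_u)+\sum_{uw}[\max(\xi_u,\xi_w)>\tau]\,g_{uw}(x_u,x_w).$$
Integrating over $\tau$ turns the indicators into $\xi_u$ and $\max(\xi_u,\xi_w)$. By (2), the result is at least $E_{g^\xi}(x)$. ∎

### 3.2 Comparison to Previous Work

**Theorem 3.2.** For any pairwise model and test labeling $y$, the set of labels eliminated by weights can be computed in polynomial time. It contains every label eliminated by the maximum persistency over $\mathcal P^{2,y}$.

*Proof.* By duality and scaling, (3) holds for some $\xi$ exactly when the following system in $\xi\ge0$, $\varphi$ and $c$ is feasible:
$$g^\xi_{uw}(k,l)\ge\varphi_{uw}(k)+\varphi_{wu}(l),\qquad g^\xi_u(k)+\sum_w\varphi_{uw}(k)\ge c_u,\qquad\sum_uc_u\ge1. \tag{6}$$
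Here node $v$ has only the label $i$. By (2), each constraint of the first kind is a pair of linear inequalities. So one linear program per label suffices.

Let $p\in\mathcal P^{2,y}$ be strictly $\Lambda$-improving with sets $Y_u$. Let $i\in Y_v$ and put $\xi_u(k)=[k\in Y_u]$. Take $\mu\in\Lambda$ with $\mu_v(i)=1$, and start from $\frac12(\mu+\delta(y))$. For every entry with $g_{uw}(k,l)>0$, remove mass $\frac12\mu_{uw}(k,l)$ from each of $(k,l)$ and $(y_u,y_w)$, and add it to each of $(k,y_w)$ and $(y_u,l)$.

The resulting point $\mu'$ lies in $\Lambda$, has no mass on positive pairwise entries of $g$, and is moved by $[p]$. On negative entries, $g^\xi_{uw}=\max(\xi_u,\xi_w)g_{uw}$. On positive entries, $g^\xi_{uw}\ge0$. Therefore
$$0<\langle g,\mu'-[p]\mu'\rangle\le\tfrac12\langle g^\xi,\mu\rangle. \qquad ∎$$

The exchange of mass is a primal form of the partial submodular truncation in [1]. The choice $\xi\equiv1$ eliminates every label whose conditional LP bound exceeds $E_f(y)$, so the criterion also contains reduced-cost fixing.

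## 4 Persistency from a Single Dual Point

Reduced-cost fixing compares a label with the duality gap of the whole problem. Weights let us discount the distant parts of that gap.

Let the graph have maximum degree $\Delta$. Let $\varphi$ be any dual point and put $h_\omega=f^\varphi_\omega-f^\varphi_\omega(y_\omega)$ for every node or edge $\omega$. Let $M>0$ bound all $|h_{uw}|$. For a *margin* $\varepsilon>0$ define the nonnegative *defects*
$$\gamma_u=\max_k\big(\varepsilon[k\ne y_u]-h_u(k)\big),\qquad\gamma_{uw}=\max_{k,l}\big(-h_{uw}(k,l)\big),$$
and let $\theta=(1+\varepsilon/(2\Delta M))^{-1}$. The distance to an edge is the distance to its nearer end.

**Lemma 4.1 (Locality).** Let $R$ be a positive integer or $\infty$. Node $v$ is fixed, by weights supported on $\mathcal B_R(v)$, if
$$\sum_{\omega:\ d(v,\omega)<R}\theta^{d(v,\omega)}\gamma_\omega<\frac\varepsilon2\Big(1-\theta^R\big(|\mathcal B_R(v)|+1\big)\Big). \tag{7}$$

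*Proof.* Give all labels of $u$ the weight $\xi_u=\max(\theta^{d(u,v)}-\theta^R,0)$. We have
$$g_u(k)=h_u(k)+\sum_wh_{uw}(k,y_w),\qquad g_{uw}(k,l)=h_{uw}(k,l)-h_{uw}(k,y_w)-h_{uw}(y_u,l).$$
So $g^\xi$ can be reparametrized to have unary terms $\xi_uh_u$ and pairwise terms
$$g^\xi_{uw}(k,l)+\xi_uh_{uw}(k,y_w)+\xi_wh_{uw}(y_u,l).$$
If the minimum in (2) is attained by $\xi_u$, this pairwise term equals
$$\xi_uh_{uw}(k,l)+(\xi_w-\xi_u)h_{uw}(y_u,l)\ \ge\ -\xi_u\gamma_{uw}-M|\xi_u-\xi_w|\,[l\ne y_w].$$
The other case is symmetric.

For $u\in\mathcal B_R(v)$ and a neighbor $w$ we have $|\xi_u-\xi_w|\le(\theta^{-1}-1)(\xi_u+\theta^R)$. For $u$ outside the ball the difference is zero. Put $\rho_u=1-\mu_u(y_u)$. Summing over all terms gives
$$\langle g^\xi,\mu\rangle\ge\varepsilon\sum_u\xi_u\rho_u-\frac\varepsilon2\sum_{u\in\mathcal B_R(v)}(\xi_u+\theta^R)\rho_u-\sum_{d(v,\omega)<R}\theta^{d(v,\omega)}\gamma_\omega .$$
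When $\rho_v=1$, the first two terms together are at least the right side of (7). ∎

Let $\tilde f$ arise from $f$ by subtracting $\varepsilon$ from the cost of every label not in $y$. The defects add up to the duality gap of $y$ in this shifted problem:
$$\Gamma=E_f(y)-\sum_\omega\min\tilde f^\varphi_\omega .$$

**Theorem 4.2.** On a grid, let $M>0$ bound all mixed differences $f_{uw}(k,l)+f_{uw}(k',l')-f_{uw}(k,l')-f_{uw}(k',l)$. For any $y$, $\varepsilon$ and $\varphi$, one can fix all but at most
$$4\,(1+16M/\varepsilon)^2\,\Gamma/\varepsilon$$
nodes, in a number of operations linear in the size of $f$.

*Proof.* Move the row minima and then the column minima of each pairwise term to the nodes, as in the correction step of [1]. This does not increase $\Gamma$. Every row and column now has minimum zero. So all entries lie in $[0,M]$ and $|h_{uw}|\le M$.

Add the defect of each edge to both its ends. This gives node values with sum at most $2\Gamma$. Convolve them with $\theta^{d(\cdot,\cdot)}$. The kernel is separable, so two recursive passes per direction suffice.

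By Lemma 4.1 with $R=\infty$, every node with a result below $\varepsilon/2$ is fixed. The kernel has mass at most $((1+\theta)/(1-\theta))^2=(1+16M/\varepsilon)^2$, and Markov's inequality bounds the number of other nodes. ∎

## 5 Exact Denoising

### 5.1 Regular Cells

Put $m=\lceil4\lambda/b\rceil$ and $R=\lceil(200/b)\lambda\ln\lambda\rceil$. By taking $C_b$ large we may assume that $\lambda$ and $L/R$ are large. Cut all tiles in the same way into a rectangular array of *cells* with sides between $m$ and $2m$.

The noise of label $j$ is *absorbable* in a cell if there is a flow $\psi_{uw}=-\psi_{wu}$ on the edges of the cell with
$$|\psi_{uw}|<\lambda/8,\qquad\Big|\eta_u(j)+\sum_w\psi_{uw}\Big|<b/8$$
throughout the cell. A cell is *regular* if this holds for every label. Let $T$ be any set of pixels of regular cells, with edge boundary $\partial T$. Summing over $T$ gives
$$\Big|\sum_{u\in T}\eta_u(j)\Big|\le\frac b8|T|+\frac\lambda8|\partial T|. \tag{8}$$

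**Lemma 5.1.** Under the lower bound on $\lambda$ in Theorem 2.3, a cell is irregular with probability at most $(K\lambda)^{-10}$. With probability at least $1-\lambda^{-10}$, the noise of two given labels is absorbable using only edges of one given direction.

A side of a cell is an *interface* if the true label $a'$ across it differs from the true label $a$ of the cell. A regular cell is *good* in either of two cases:

- it has no interface;
- it has exactly one interface, and the noise of $a$ and $a'$ is absorbable along edges parallel to it.

Cells with more than one interface occur only at tile corners.

**Lemma 5.2.** Suppose that all cells meeting $\mathcal B_R(v)$ are good and that $y=z$ on them. Then $v$ is fixed by weights supported on $\mathcal B_R(v)$.

*Proof.* We construct $\varphi$ with $\varphi_{uw}=-\varphi_{wu}$. In each good cell, let $\varphi(j)$ be a flow absorbing the noise of label $j$. If there is an interface, use the parallel flows for $a$ and $a'$.

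In that case, direct the perpendicular edges towards the interface and number them by their depth $q$, where $q=0$ for the edges crossing it. For $0\le q<m$ put
$$\varphi(a)=\tfrac\lambda2(1-q/m),\qquad\varphi(a')=-\tfrac\lambda2(1-q/m).$$
Two good cells prescribe the same values on their common interface. Set all other entries to zero.

Since $|\varphi|\le\lambda/2$, all pairwise entries of $f^\varphi$ lie in $[0,2\lambda]$. On an edge with both ends in good cells, the entry of $z$ is zero. At a pixel of a good cell, the perpendicular flow changes each cost by at most $\lambda/(2m)\le b/8$. So the true label costs less than $b/4$, and every other label more than $3b/4$.

Thus, for $\varepsilon=b/2$ and $M=2\lambda$, all defects in (7) vanish. Here $\theta=(1+b/(32\lambda))^{-1}$, so $\theta^R\le\lambda^{-3}$. Also $|\mathcal B_R(v)|+1<\lambda^3$ for large $\lambda$. Lemma 4.1 applies. ∎

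### 5.2 The Algorithm

> **Algorithm 1: Weighted Relaxed Inference**
>
> 1. On each cell, let $y$ be the label with the smallest total unary cost.
> 2. For every pixel $v$ and label $i\ne y_v$, solve (6) with weights supported on $\mathcal B_R(v)$. If all these systems are feasible, set $x_v=y_v$.
> 3. Solve each connected component of the remaining pixels exactly, given the fixed labels.

*Proof of Theorem 2.3.* The output is optimal by Proposition 3.1. In step 2, $g^\xi$ vanishes outside $\mathcal B_{R+1}(v)$, and every relaxed labeling of that ball extends to the grid. So each system has constant size. In step 3, dynamic programming over planar separators solves a component with $s$ pixels in $K^{O(\sqrt s)}$ operations [21].

On regular cells $y=z$, because the mean noise of each label is below $b/8$ in absolute value. Call a cell *failed* if it has at most one interface and is not good. By Lemma 5.2, every unfixed pixel is within distance $R$ of a failed cell or of a cell at a tile corner.

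Cut the grid into $R\times R$ blocks, smaller at the border. *Mark* a block if a failed cell lies within distance $R$ of it. This has probability at most $(3R)^2\cdot2\lambda^{-10}\le\lambda^{-5}$. Pixels near tile corners form a fraction $O(R^2/L^2)$. This proves the bound on the fraction of unfixed pixels.

It remains to bound the components. A mark depends only on the noise within $\ell_\infty$-distance $2R$ of its block. So blocks whose coordinates agree modulo 6 are marked independently.

The blocks within distance $R$ of corner cells form groups of at most 49, one group per tile corner. Suppose a connected set of blocks meets two or more groups. Since $L/R$ is large, for each group it meets it contains 49 blocks outside all groups and closer to this group than to any other. Hence every connected set of $k\ge98$ blocks has at least $k/2$ blocks outside the groups. At least $k/72$ of these lie in one residue class.

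At most $(4e)^k$ connected sets of $k$ blocks contain a given block. So the unfixed component of a given pixel meets $k$ or more blocks with probability at most $(4e\lambda^{-5/72})^k\le e^{-k}$. The expected cost of step 3 is therefore at most $O(n)\sum_ke^{-k}K^{O(R\sqrt k)}=O(n)$. ∎

## 6 Collapse of Substitutions

From now on $z\equiv0$, the bounds (5) hold, and $K$ is large in terms of $b$, $r$ and $\zeta$.

A substitution must choose one replacement for a label, whatever its neighbors are. Where two labels survive, the neighbors can always be chosen to disagree with that replacement. So further labels survive there too. Each of them then has its own chance to push the region outwards.

### 6.1 Local Rules

Let $p$ be any improving substitution. No relaxation is used until Section 6.3.

**Lemma 6.1.** Fix surviving labels on the outer neighbors of a set $T$. Then some minimizer on $T$, given these labels, consists of surviving labels.

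*Proof.* Extend a conditional minimizer to a labeling $x$ that uses surviving labels outside $T$. Then $p(x)$ agrees with $x$ outside $T$, and its energy is no larger. ∎

A pixel is *open* if a nonzero label survives at it, and *closed* otherwise. Label $j$ *wins* at $u$ if $f_u(j)<f_u(0)$.

**Lemma 6.2.** Suppose that $\max f_u-\min f_u<\lambda$ and that label 0 survives at all neighbors of $u$. Let $j\ne0$ survive at exactly $\alpha\ge1$ neighbors, and let $\kappa$ neighbors be closed. If $\alpha>\kappa$, or if $\alpha=\kappa$ and $j$ wins at $u$, then $j$ survives at $u$.

*Proof.* Suppose that $j'=p_u(j)\ne j$. Put $j$ at $u$ and at the $\alpha$ neighbors, and use surviving labels everywhere else. Then $p$ changes only $u$.

If $j'\ne0$, give the other neighbors label 0. The substitution raises the pairwise cost by $\alpha\lambda$ and lowers the unary cost by less than $\lambda$.

If $j'=0$, give the other open neighbors nonzero labels. The energy changes by $(\alpha-\kappa)\lambda+f_u(0)-f_u(j)>0$.

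In both cases the energy rises, a contradiction. ∎

A pixel has four neighbors, so under the hypotheses of the lemma $j$ survives at $u$ in each of these cases:

- **(a)** $j$ survives at two neighbors and wins at $u$;
- **(b)** $j$ survives at two neighbors, and a third neighbor is open;
- **(c)** $j$ survives at one neighbor, two others are open, and $j$ wins at $u$.

### 6.2 Growth

Let $J=\{2,\dots,K-1\}$. Label 1 is reserved for Section 6.3. Put $B=m\lceil\ln^2K\rceil$, so that $R<B=O(\ln^3K)$. Let $S_k(v)$ be the square of $\ell_\infty$-radius $k$ around $v$. A square is *fertile* if:

- **(F1)** $\max f_u-\min f_u<\lambda$ at each of its pixels;
- **(F2)** in each $3\times3$ subsquare, some label of $J$ wins at all nine pixels;
- **(F3)** each horizontal or vertical segment of $B$ pixels in it contains a subsegment $T$ with $\sum_{u\in T}(f_u(0)-f_u(j))>2\lambda$ for some $j\in J$;
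- **(F4)** on each such segment, every label of $J$ wins somewhere.

**Lemma 6.3 (Growth).** Let $S_{3B}(v)$ be fertile, and let label 0 survive throughout it. If $p$ is the identity on $S_B(v)$, then it is the identity on $S_{2B}(v)$.

*Proof.* Place $v$ at the origin, and call a pixel *full* if all labels of $J$ survive at it. For $B\le k\le2B$, assume that $S_k$ is full except possibly at its four corners. We prove the same for $S_{k+1}$.

*Starting a row.* Let $I$ be the part of row $k+1$ in columns $-k+1,\dots,k-1$. All pixels just below $I$ are full. Take $T\subseteq I$ and $j$ from (F3). Fix label $j$ below $T$ and label 0 at its other neighbors. Labeling $T$ with $j$ cuts two more edges than labeling it with 0, so by (F3) the all-zero labeling is not a minimizer.

The minimizer from Lemma 6.1 therefore contains a maximal run of nonzero labels. Resetting this run to 0 saves at least $2\lambda$ in pairwise costs, and by (F1) it costs less than $\lambda$ per pixel. So the run has at least three pixels, and $I$ has three consecutive open pixels.

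*Filling the row.* Suppose that positions $e-2,e-1,e$ of $I$ are open and that $e+1$ lies in $I$. By (F2), some $j\in J$ wins at $e-1$, $e$ and $e+1$. It survives at $e-1$ by (c), and then at $e$ and $e+1$ by (a). Repeating this in both directions shows that all of $I$ is open.

By (F4), each $j\in J$ wins at an inner pixel of $I$. It survives there by (c) and spreads to all inner pixels by (b). Thus row $k+1$ is full in columns $-k+2,\dots,k-2$. The other three sides are treated alike.

*Filling a corner.* The square $\{k-1,k,k+1\}^2$ now has full pixels all along its left and below it. Visit its pixels row by row from the lower left. By (F2) and (a), all nine are open. Visit them again in the same order. By (b), each is full, except possibly $(k+1,k+1)$. The other corners are symmetric. This completes the induction.

Finally, all neighbors of pixels of $S_{2B}$ are open. So label 1 spreads from $S_B$ over $S_{2B}$ by Lemma 6.2 with $\kappa=0$. ∎

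### 6.3 Seeds and Percolation

Extend the noise to $\mathbb Z^2$ and use aligned $m\times m$ cells. A *site* is a point of $B\mathbb Z^2$. Site $v$ is *active* if:

- $S_{3B}(v)$ is fertile, with $\lambda/2$ in place of $\lambda$ in (F1);
- all cells meeting $S_{4B}(v)$ are regular.

For an active site, Lemma 5.2 shows that every optimal labeling equals 0 on $S_{3B}(v)$. An improving substitution maps optimal labelings to optimal labelings. So label 0 survives there, and Lemma 6.3 applies.

**Lemma 6.4.** A site is inactive with probability at most $K^{-1/60}$.

Activity depends only on the noise in $S_{5B}(v)$. A finitely dependent field with fixed range and marginals tending to one dominates independent site percolation with parameter tending to one [22]. The Peierls estimates for such percolation [23] give two facts.

- **(P1)** With probability tending to one as $K\to\infty$, a given site starts an infinite path of active sites that never goes below it.
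- **(P2)** Almost surely every finite set is surrounded by an active circuit. In particular, there is at most one infinite active cluster.

Call a site $v$ *forced within $\rho$* if the costs on $S_\rho(v)$ alone imply the following: in every grid instance with these costs, every $\Lambda_r$-improving substitution is the identity on $S_B(v)$. Call it *forced* if this holds for some $\rho$. By Lemma 6.3, the neighbors of a forced active site are forced.

**Lemma 6.5 (Seed).** With positive probability, an infinite active cluster contains a forced site.

This is the only step that uses the relaxation. Two frustrated cycles make one pixel fractional, and that pixel decides between labels 0 and 1 on a large square.

*Proof of Theorem 2.4.* The event of Lemma 6.5 is invariant under translations by sites, so it has probability one. By (P2), the whole infinite active cluster is then forced. By (P1), a given site is forced with probability at least $1-\zeta/4$. So for some finite $\rho$ it is forced within $\rho$ with probability at least $1-\zeta/2$.

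These last events are stationary and finitely dependent. The square $S_\rho(v)$ lies inside the $N\times N$ grid for all but a vanishing fraction of its sites. Chebyshev's inequality finishes the proof. ∎

**Remark 6.6.** The LP is almost tight on these instances. Take $y=z$, $\varepsilon=b/2$ and the dual point of Lemma 5.2. Only pixels of irregular cells have defects, each at most $2\max_k|\eta_u(k)|$. By Cauchy–Schwarz, the expectation of $\Gamma$ is at most $K^{-4}n$. So Theorem 4.2 has no analogue for substitutions, even with any other polynomial in $M$ and $1/\varepsilon$ as the factor.

## 7 Conclusions and Outlook

In many-label Potts denoising with intermediate smoothing, a rare local failure of the relaxation disables node-wise substitutions on almost the whole grid. The cause is that one substitution must also improve labelings that are far from optimal. Testing each label with its own decaying weights removes this requirement and keeps the problem a linear program.

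We have not determined the smallest $K$ for which collapse occurs, or how substitutions behave above the range (5). We also do not know whether this mechanism causes the benchmark failures reported in [1]. The test of Theorem 4.2 needs one run of a dual solver on the shifted costs and one image filter, so it would be simple to evaluate on those instances.

## Appendix A: Proofs

### Proofs of the Gaussian Estimates

*Proof of Lemma 5.1.* Fix a label and an $m_1\times m_2$ cell with graph Laplacian $\mathcal L$. Let $\bar\eta$ be the mean noise in the cell. Solve $\mathcal L\chi=\eta-\bar\eta$ and put $\psi_{uw}=\chi_w-\chi_u$. Then $\eta_u+\sum_w\psi_{uw}=\bar\eta$, which has variance at most $m^{-2}$.

The orthonormal eigenvectors of $\mathcal L$ are products of cosines with amplitude at most $2/m$. Their eigenvalues, for $0\le k<m_1$ and $0\le l<m_2$, are
$$\nu_{kl}=4\sin^2\frac{\pi k}{2m_1}+4\sin^2\frac{\pi l}{2m_2}\ge\frac{k^2+l^2}{m^2}.$$
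Across an edge, an eigenvector changes by at most $(2/m)\sqrt{\nu_{kl}}$. Hence
$$\operatorname{Var}\psi_{uw}\le\frac4{m^2}\sum_{(k,l)\ne0}\frac1{\nu_{kl}}\le4\sum_{(k,l)\ne0}\frac1{k^2+l^2}\le12(1+\ln2m).$$

We may assume $m\le5\lambda/b\le\lambda^2$. A union bound shows that the cell is irregular with probability $O(Km^2)\exp(-c\lambda^2/\ln\lambda)$, for an absolute constant $c>0$. For $\lambda\ge C_b\sqrt{\ln K\ln\ln K}$, the ratio of $\lambda^2/\ln\lambda$ to $\ln(K\lambda)$ tends to infinity with $C_b$, uniformly in $K\ge3$.For flows in one direction, treat each line of the cell separately and use partial sums of its centered noise. Line means have variance at most $1/m$, and flows have variance at most $2m$. The failure probability is $O(m^2)e^{-cb\lambda}$, which is at most $\lambda^{-10}$ for large $C_b$. ∎

*Proof of Lemma 6.4.* The definition involves $O(B^2)=K^{o(1)}$ pixels, cells, subsquares and segments. It suffices to show that each condition fails at a given place with probability $O(K^{-1/50})$.

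Regularity is covered by Lemma 5.1. Condition (F1) with $\lambda/2$ fails with probability at most $2K\exp(-(\lambda/4-1)^2/2)\le K^{-10}$.

For (F2), except with probability $9K^{-1/50}$, all nine values $\eta_u(0)$ are at least $-\frac15\sqrt{\ln K}$. Given such values, the labels of $J$ independently win at all nine pixels, each with probability at least $K^{-9/50-o(1)}$. The probability that none does is at most $\exp(-K^{4/5})$.

For (F3), take a subsegment of length $\ell=\lfloor\ln K/(4b^2)\rfloor$. The noise of label 0 sums to at least $-\frac14\sqrt{\ell\ln K}$, except with probability $K^{-1/32}$. The noise of each $j\in J$ independently sums to at most $-\frac54\sqrt{\ell\ln K}$ with probability $K^{-25/32-o(1)}$. So some label does so, except with probability $\exp(-K^{1/5})$. By (5), its advantage over label 0 is at least
$$\sqrt{\ell\ln K}-b\ell=(1-o(1))\frac{\ln K}{4b}>2\lambda .$$

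For (F4), a given label wins at each pixel independently with probability at least $1/5$. The failure probability is at most $K(4/5)^B$. ∎

### Proof of the Seed Lemma

Put $s=KB$, $Q=\{0,\dots,s-1\}^2$ and $D=\{-s,\dots,2s-1\}^2$. Both squares are unions of cells. Let $Q^\circ$ be $Q$ without its border, and let $v_0$ be a site nearest to the center of $Q$.

**Step 1: a typical configuration.** With probability tending to one as $K\to\infty$, the following hold.

1. All cells within distance $B$ of $D$ are regular, and $\max f_u-\min f_u<\lambda/2$ on $D$.
2. For each $j\in J$ there is a pixel of $Q^\circ$ where $j$ costs less than all other labels of $J$ and less than $f_u(0)-1$.
3. An infinite active path starts at $v_0$ and never goes below it.

The first statement is a union bound over $K^{2+o(1)}$ events of probability at most $K^{-10}$. For the second, each of at least $K^2$ pixels independently serves $j$ with probability at least $1/(2K)$. The third is (P1). Fix such a configuration.

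**Step 2: a finite modification.** Let $t$ be the pixel just below the lower left corner of $Q$. In coordinates relative to $t$, let $P$ consist of:

- the straight arms from $t$ to $(-8r,0)$ and to $(0,-8r)$;
- the boundary cycle of $[-12r,-8r]\times[-4r,0]$;
- the boundary cycle of $[0,4r]\times[-12r,-8r]$.

The outer neighbors of $P$, other than the corner of $Q$, are called *shields*. Let $H$ consist of $P$ and the shields.

On $H$ we permit only some labels, by making all others more expensive by more than $4\lambda$. Shields permit only 0. Pixels of $P$ permit $\{0,1\}$, with the following exception. In the middle of the bottom side of each cycle, two consecutive pixels permit $\{1,2\}$ and $\{2,0\}$.

Encode the permitted labels by bits. Bit 1 means label 0 at the pixels of type $\{2,0\}$, and label 1 at all others. Up to affine terms in the bits, every edge inside $P$ is then a penalty of at least $\lambda/2$. The penalty is $\lambda$ on the arms. It is paid for unequal bits, with one exception in each cycle: the *twisted* edge between types $\{2,0\}$ and $\{0,1\}$ penalizes equal bits.

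Choose the costs of the permitted labels to cancel all the affine terms, including those from edges to shields labeled 0.

On $D\setminus H$ change only the cost of label 1. Set $f_u(1)=f_u(0)+\beta_u$, where
$$\beta_u=-4\lambda/s+\tau\ \text{ on }Q,\qquad\beta_u=b\ \text{ elsewhere},$$
and $\tau>0$ is small. All comparisons below are strict, so they also hold in an open neighborhood of the chosen values.

Let $p$ be $\Lambda_r$-improving for the modified costs, on a grid large enough to contain the pixels under discussion.

**Step 3: labels 0 and 1 survive at $t$.** Let $\mu$ minimize the energy over $\Lambda_r$. It has no mass on forbidden labels, since substituting a permitted label would lower its energy. Suppose that $\mu_t$ is integral. Let $q_u$ be the probability of bit 1 at $u$.

Consider an arm that meets its cycle at $w$. By the triangle inequality, the arm pays at least $\lambda|q_t-q_w|$. The cycle pays at least $\frac\lambda2|q_w-(1-q_w)|$. Together they pay at least $\lambda|q_t-\frac12|=\lambda/2$. So the total penalty on $P$ is at least $\lambda$.

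Now define distributions on the part of $P$ in each window. If the window contains no twisted edge, give all its bits one common fair random value. If it contains one, it meets $P$ in a straight segment. Then give the two sides of that edge opposite values, again decided by a fair coin. These distributions agree on overlaps and pay no penalty.

Take their products with the marginals of $\mu$ outside $P$. This gives a point of $\Lambda_r$. The cost of the edge from $t$ to $Q$ rises by at most $\lambda/2$, so the energy falls, a contradiction.

Thus every minimizer has both labels in its support at $t$. The point $[p]\mu$ is a minimizer supported on surviving labels. Hence 0 and 1 survive at $t$, and 0 survives at the shields.

**Step 4: label 0 survives on $D\setminus H$, and label 1 on $Q$.** In the cells of $D$ that miss $Q\cup H$, the new noise of label 1 equals that of label 0. These cells therefore remain regular. By Lemma 5.2, label 0 survives at the outer neighbors of $D$.

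Minimize over $D\setminus H$, with either $x_t=0$ or $x_t=1$, and with label 0 at all other outer neighbors. We claim that no minimizer uses a label of $J$. Otherwise let $T_j$ be the set of pixels with label $j\in J$. Replace all these labels by one common label, 0 or 1, chosen by a fair coin.

The expected pairwise saving is $\frac\lambda2\sum_j|\partial T_j|$. By (8) for the original noise, and since $\beta_u\le b$, the expected unary saving is at least $\sum_j(\frac b4|T_j|-\frac\lambda4|\partial T_j|)$. The total is positive, which proves the claim.

A minimizer is thus described by its set $T$ of pixels with label 1. Relative to $T=\emptyset$, its energy is
$$F(T)=\sum_{u\in T}\beta_u+\lambda|\partial T|,$$
less $2\lambda$ if $x_t=1$ and $T$ contains the corner next to $t$.

Since $|\partial T|\ge4\sqrt{|T|}$, at $\tau=0$ the function $F$ vanishes on $\emptyset$ and $Q$ and is positive on all other sets. For small $\tau>0$ we therefore have $0<F(Q)<2\lambda$, and $F(Q)<F(T)$ for every other nonempty $T$. The unique minimizer is $\emptyset$ when $x_t=0$, and $Q$ when $x_t=1$. Lemma 6.1 gives both assertions.

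**Step 5: all labels survive on $Q^\circ$.** Let $j\in J$. At the pixel $u$ given by Step 1, label $j$ is still the strictly cheapest. Suppose that $p_u(j)=j'\ne j$. Give all four neighbors a label from $\{0,1\}\setminus\{j'\}$, and use surviving labels elsewhere. Replacing $j$ by $j'$ leaves the pairwise cost unchanged and raises the unary cost, a contradiction.

So $j$ survives at $u$. All pixels of $Q$ are open, and their costs still differ by less than $\lambda$. Lemma 6.2 with $\kappa=0$ spreads $j$ over $Q^\circ$. Thus $v_0$ is forced.

**Step 6: reaching the infinite cluster.** Let $v$ be a site of the path from Step 1. The square $S_{3B}(v)$ misses $H$. Conditions (F2)–(F4) do not involve label 1, and (F1) held with room to spare. So this square remains fertile.

Label 0 survives throughout it, by Step 4 inside $D$ and by Lemma 5.2 outside $D$. By Lemma 6.3, every site of the path is forced. All but finitely many of them are still active.

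We have changed a fixed finite set of Gaussian variables. For each configuration in Step 1, their successful new values contain a nonempty open set. By Fubini's theorem, the event of Lemma 6.5 has positive probability. ∎
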